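# OPTIMAL EXTRACTION OF ASYMPTOTICALLY INDEPENDENT SAMPLES FROM TRUNCATED AND β-MIXING OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

We determine how many independent observations can be recovered from $n$ left-truncated, serially dependent observations of unknown law. The observations are assumed stationary and $\beta$-mixing with coefficients $O(s^{-\theta})$, $\theta>1$, and the conditional law of each one, given all the others, is assumed bounded by a multiple of the marginal law. For $0<c<1$, we find the exact limit of the local minimax total variation error with which the data can be converted into $cn$ independent observations with the same marginal law. The limit is an explicit distance between two Gaussian laws. It vanishes if and only if $c\le1/\lambda_1$, where $\lambda_1$ is the norm of an efficient long-run covariance operator. The limit is approached by a subsampling rule with two tuning constants. No smoothness of the lifetime density is required, and the result also holds for complete data.

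*Keywords*: Truncated data; $\beta$-mixing; Le Cam deficiency; effective sample size; nonlinear wavelet density estimator.

AMS Subject Classification: 62B15, 62G07, 62G20

## 1. Introduction

Much of the theory of curve estimation for dependent data recovers, one estimator at a time, results first obtained for independent data. Wavelet density estimation is a typical case. Hall and Patil [8] expanded the mean integrated squared error of a thresholded estimator. Cai and Liang [4] obtained such an expansion for left-truncated $\alpha$-mixing observations, and the dependence does not appear in its leading terms. In the same spirit, Sun and Zhou [17] extended to dependent data part of the theory of the truncation model developed by Woodroofe [20] and others.

Dependence is not always free, however. It changes the variance of root-$n$ estimators, and with it the level of standard tests and confidence bands. The question behind the individual results is therefore what a dependent sample is worth for all statistical purposes at once. We take this question literally. Without knowing the law of the data, can one turn $n$ dependent observations into $cn$ observations that are independent up to a vanishing error in total variation, and how large can $c$ be? Every procedure designed for independent data could be applied to the output without further analysis. The smallest possible error is the deficiency of Le Cam [12].

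Several earlier results bear on this question. Neumann [15] coupled a weakly dependent sample with an independent one so that they differ in $O(\sqrt n\log n)$ points. This suffices for kernel estimators, but it is not an approximation in total variation. Subsamples of vanishing relative size can often be treated as independent [13, 22]. The classical effective sample size [3] matches the variance of a single mean. Han and Niles-Weed [9] compared shuffled independent, non-identically distributed variables with an i.i.d. sample, and Refs. 2 and 11 treat shuffled samples of independent pairs. Deficiencies between i.i.d. samples of different sizes are studied in Ref. 1. We know of no earlier determination of the deficiency of a nonparametric dependent sample with respect to an independent sample of proportional size.

In this paper we compute the local limit of this deficiency for every $c\in(0,1)$, under polynomial $\beta$-mixing and a bound on conditional densities. The limit vanishes exactly up to a critical ratio $c^*$. It is approached by selecting some of the observations themselves, and no other randomization does better.

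Let a lifetime and a truncation time be independent and non-negative, with continuous distribution functions $F$ and $G$. A pair is recorded only if the truncation time does not exceed the lifetime, which has probability $\gamma>0$. A recorded pair takes values in $\mathcal X=\{(x,t):0\le t\le x\}$ and has law

$$\mu(dx,dt)=\gamma^{-1}\mathbf 1(t\le x)\,dF(x)\,dG(t).\tag{1.1}$$

As in Ref. 4, the recorded pairs $\xi_i=(X_i,T_i)$, $1\le i\le n$, are part of a stationary sequence $(\xi_i)_{i\in\mathbb Z}$. We denote its law by $P$. Put $d_{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. The mixing coefficient $\beta(s)$ is the distance $d_{TV}$ between the joint law of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge s}$ and the product of their laws.

Section 2 defines the critical ratio and the selection rule. Section 3 states the results and Sec. 4 proves them. Auxiliary lemmas are placed in the Appendix.

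## 2. Notation and Selection Rule

Let $H$ be the space of centered functions in $L^2(\mu)$. Define operators on $H$ by

$$\langle\varphi,R_j\psi\rangle=E\,\varphi(\xi_0)\psi(\xi_j),\qquad \Gamma=\sum_{j\in\mathbb Z}R_j .$$

Under the assumptions of Sec. 3, Lemma A.1 shows that the series converges in norm and that $\Gamma-\mathrm{Id}$ is compact. Also $\Gamma\ge0$, since $\langle\varphi,\Gamma\varphi\rangle$ is a long-run variance.

The tangent space $\mathcal T\subset H$ of the model (1.1) is the closure of the centered functions $a(x)+b(t)$ with $a,b$ bounded. Let $\Theta$ be the orthogonal projection onto $\mathcal T$. The *efficient long-run covariance* $\Lambda$ is the non-negative operator that vanishes on $\mathcal T^\perp$ and satisfies

$$\langle h,\Lambda h\rangle=\inf_{g\perp\mathcal T}\langle h+g,\Gamma(h+g)\rangle,\qquad h\in\mathcal T .\tag{2.1}$$

To make it explicit, write $\Gamma$ in blocks with respect to $\mathcal T\oplus\mathcal T^\perp$. The block $\Gamma_{22}$ is a compact perturbation of the identity, so it has a bounded pseudo-inverse $\Gamma_{22}^+$. Since $\Gamma\ge0$, the range of $\Gamma_{21}$ is orthogonal to the kernel of $\Gamma_{22}$. Hence the infimum is attained at $g=Sh$, where $S=-\Gamma_{22}^+\Gamma_{21}\Theta$ is compact. Thus $\Lambda=\Psi^*\Gamma\Psi$ with $\Psi=\Theta+S$, and $\Lambda-\Theta$ is compact.

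Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda$ that exceed $1$, with multiplicity, followed by ones if there are finitely many. Then $\lambda_j\to1$. For $0<c<1$ put

$$D(c)=d_{TV}\Big(\bigotimes_{j:\,c\lambda_j>1}N(0,1),\ \bigotimes_{j:\,c\lambda_j>1}N(0,c\lambda_j)\Big),\qquad c^*=\frac1{\lambda_1}.\tag{2.2}$$

The products are finite, and $D(c)=0$ when they are empty.

We now define a rule that selects $m$ of the $n$ observations. It has two tuning constants, $\varepsilon\in(0,1/3)$ and $k\in\mathbb N$. Divide $[0,\infty)$ into $[k,\infty)$ and the dyadic intervals $[i2^{-k},(i+1)2^{-k})\subset[0,k)$. The *cells* are the sets $\mathcal X\cap(J\times J')$, where $J,J'$ are such intervals. A cell is *diagonal* if $J=J'$.

**Step 1 (deletion).** Generate independent variables $L_i,U_i$, $i\in\mathbb Z$, independent of the data. Here $U_i$ is uniform on $[0,1]$, and $L_i\ge0$ is integer valued with $\Pr(L_i\ge s)=\varepsilon s^{-4}$ for $s\ge1$. An index $i$ is *eligible* if it lies in none of the runs $\{l,\dots,l+L_l-1\}$. It is *retained* if it is eligible and $U_i\le1-\varepsilon$. Let $\chi_i$ and $\eta_i$ be the indicators of these two events, and let $n'=\sum_{i=1}^n\eta_i$.

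**Step 2 (fitting).** Let $\hat\pi$ be the relative frequencies of the retained observations in the cells that they occupy. Let $\hat H$ be the space of centered functions in $L^2(\hat\pi)$, and define $\hat\Gamma$ on $\hat H$ by

$$\langle\varphi,\hat\Gamma\psi\rangle=\frac1{n'}\sum_{1\le i,l\le n,\ |i-l|\le\log n}\eta_i\eta_l\,\varphi(\xi_i)\psi(\xi_l).$$

Let $V$ consist of the functions on the occupied cells that have the form $a(J)+b(J')$ off the diagonal and are arbitrary on it. By (1.1), the logarithms of the true cell probabilities belong to $V$. This is the quasi-independence model of Goodman [6]. Let $\hat A$ project $\hat H$ onto $V\cap\hat H$, orthogonally for the inner product $\langle\cdot,\hat\Gamma^{-1}\cdot\rangle$, and put $\hat\Lambda=\hat A\hat\Gamma\hat A^*$. Extend $\hat A$ by $\hat A1=1$, and let $\tilde\pi$ be the probability vector proportional to $\exp(\hat A\log\hat\pi)$.

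**Step 3 (quotas).** Draw a centered Gaussian vector $W\in\hat H$ with covariance operator $\varepsilon\vee(\mathrm{Id}-(m/n')\hat\Lambda)$, the maximum being applied to eigenvalues. Form the vector

$$m\tilde\pi+\sqrt m\,\hat\pi W,\tag{2.3}$$

where the product is coordinatewise. Round all coordinates but one to the nearest integer, and choose the remaining one so that the sum is $m$. Call the result $M$.

**Step 4 (selection).** From each cell, draw without replacement the number of retained observations prescribed by $M$. List the selected observations in uniformly random order as $\zeta=(\zeta_1,\dots,\zeta_m)$.

If $\hat\Gamma$ is not positive definite, or some step cannot be carried out, take $\zeta=(\xi_1,\dots,\xi_m)$.

## 3. Main Results

Throughout, $m=m_n$ satisfies $m/n\to c$, and $C$ is a finite constant that may vary between occurrences. We use two assumptions.

**(A1)** $\beta(s)\le Bs^{-\theta}$ for all $s\ge1$, where $B>0$ and $\theta>1$.

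**(A2)** $P(\xi_0\in A\mid\xi_j,\ j\ne0)\le K\mu(A)$ a.s. for every Borel set $A$, where $K<\infty$.

A statistician who knows $\mu$ can simply simulate from it, so the error must be measured uniformly over a neighborhood of $P$. For $\ell\in\mathbb N$, let $\mathcal U_\ell$ be the set of stationary laws $P'$ such that:

- the marginal $\mu'$ has the form (1.1), with its own $F$ and $G$, and $\mu'\ll\mu$;
- (A1) and (A2) hold for $P'$ and $\mu'$ with constants $2B,\theta,2K$;
- the laws of $(\xi_1,\dots,\xi_\ell)$ under $P'$ and $P$ are within $1/\ell$ in total variation.

These neighborhoods decrease with $\ell$ and do not shrink with $n$.

**Remark 3.1.** Both assumptions hold for Markov chains whose transition density with respect to $\mu$ is bounded above and away from zero. They also hold for observations generated independently from the successive states of an environment satisfying (A1), with $\mu$-densities at most $K$. Compared with Ref. 4, the mixing rate is much slower and no smoothness is needed. On the other hand, $\beta$-mixing is stronger than $\alpha$-mixing, and (A2) concerns all the other observations rather than one of them. It excludes, for example, a Gaussian autoregression observed on the whole line.

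### 3.1. The exact conversion error

**Theorem 3.1.** *Suppose that* (A1) *and* (A2) *hold and $0<c<1$. Then the selection rule satisfies*

$$\limsup_{\varepsilon\downarrow0}\ \limsup_{k\to\infty}\ \lim_{\ell\to\infty}\ \limsup_{n\to\infty}\ \sup_{P'\in\mathcal U_\ell}d_{TV}\big(\mathcal L_{P'}(\zeta),\mu'^{\otimes m}\big)\le D(c).$$

The converse allows every Markov kernel $\mathcal K$ from $\mathcal X^n$ to $\mathcal X^m$, including kernels that depend on $P$ and create new points. Define the deficiency

$$\delta_{n,\ell}=\inf_{\mathcal K}\ \sup_{P'\in\mathcal U_\ell}d_{TV}\big(\mathcal K\,\mathcal L_{P'}(\xi_1,\dots,\xi_n),\ \mu'^{\otimes m}\big).$$

**Theorem 3.2.** *Suppose that* (A1) *and* (A2) *hold, and fix $\ell$. If $0<c<1$, then $\liminf_n\delta_{n,\ell}\ge D(c)$. If $c>1$, then $\delta_{n,\ell}\to1$.*

Together the two theorems give the following.

**Corollary 3.1.** *Under* (A1) *and* (A2), *for $0<c<1$,*

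$$\lim_{\ell\to\infty}\liminf_{n\to\infty}\delta_{n,\ell}=\lim_{\ell\to\infty}\limsup_{n\to\infty}\delta_{n,\ell}=D(c).$$

*This limit is zero if and only if $c\le c^*$.*

**Theorem 3.3.** *Let the $\xi_i$ take values in any standard Borel space, drop the requirement* (1.1) *for $\mu$ and $\mu'$, and assume* (A1) *and* (A2). *For $0<c<1$, Theorems 3.1 and 3.2 and Corollary 3.1 hold with $\Lambda=\Gamma$. The rule then uses any refining sequence of finite partitions that generates the $\sigma$-field, and $V$ consists of all functions on the occupied cells.*

**Remark 3.2.** (i) The error in Theorem 3.1 bounds, simultaneously, the change in the level of every test, the coverage of every confidence set, and the risk of every procedure with loss in $[0,1]$.

(ii) The quotas cannot be omitted. A uniformly chosen subsample of size $cn$ has limiting covariance $\mathrm{Id}+c(\Gamma-\mathrm{Id})$, which is wrong for every $c>0$ unless $\Gamma=\mathrm{Id}$.

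(iii) How small $\varepsilon$ and how large $k$ must be depends on $P$. We do not give a data-driven choice or a rate of convergence, and we do not treat $c=1$.

### 3.2. Consequences for truncated data

For $c^*<c<1$ the loss is confined to finitely many root-$n$ fluctuations. First-order statements such as the expansion in Ref. 4 do not detect it.

**Corollary 3.2.** *Assume* (A1) *and* (A2), *and let $0<c<1$ and $\varepsilon<(1-c)/3$. If $\mu^{\otimes m}(B_n)\to0$, then $\lim_k\limsup_nP(\zeta\in B_n)=0$.*

For example, suppose that a nonlinear wavelet estimator $\hat f$ of a possibly discontinuous curve $f$ satisfies $\int(\hat f-f)^2/a_m\to1$ in probability for independent truncated samples of size $m$. Corollary 3.2 applies to the event that this ratio differs from $1$ by more than a given amount, for every $c<1$.

The critical ratio is explicit when the dependence comes from the lifetimes alone.

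**Corollary 3.3.** *Let the lifetimes before truncation form a stationary Markov chain $(X_i')$ whose transition density with respect to $F$ is bounded above and away from zero. Let the truncation times be i.i.d. and independent of the chain. Then the stationary sequence of recorded pairs satisfies* (A1) *and* (A2), *and*

$$\frac1{c^*}=1+\sup_\psi\frac{2\sum_{j\ge1}\mathrm{Cov}(\psi(X_0'),\psi(X_j'))}{\int\psi^2G^{-1}\,dF},$$

*where $G^{-1}=1/G$ and $\psi$ ranges over functions with $\int\psi\,dF=0$ and $0<\int\psi^2G^{-1}dF<\infty$.*

In particular, making $G$ pointwise smaller, which truncates more heavily, cannot decrease $c^*$.

**Remark 3.3.** (i) In general the infimum in (2.1) matters. Let the recorded pairs form a Markov chain with transition density $1+\varrho\,e(y)e(y')$ with respect to $\mu$, where $e\in H$, $\|e\|=1$ and $0<\varrho<\|e\|_\infty^{-2}$. Then $\Gamma=\mathrm{Id}+\frac{2\varrho}{1-\varrho}\,e\otimes e$. On $\mathcal T$ we have $\Lambda^{-1}=\Theta\Gamma^{-1}\Theta$, so

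$$c^*=1-\frac{2\varrho}{1+\varrho}\,\|\Theta e\|^2 .$$

This is the familiar ratio $(1-\varrho)/(1+\varrho)$ when $e\in\mathcal T$, and it equals $1$ when $e\perp\mathcal T$.

(ii) By Lemma A.1, $c^*$ has a positive lower bound depending only on $B,K,\theta$. This fails for $\theta=1$. Define $\chi_i$ as in Step 1, but with $\Pr(L_i\ge s)=\frac12s^{-2}\mathbf 1(s\le N)$. Its mixing coefficients are $O(1/s)$ uniformly in $N$, and

$$\mathrm{Cov}(\chi_0,\chi_s)\ge(E\chi_0)^2\sum_{t>s}\Pr(L_0\ge t).$$

Given $(\chi_i)$, draw the $\xi_i$ independently with $\mu$-densities $1+(\chi_i-E\chi_0)e/\|e\|_\infty$, for a bounded nonzero $e\in\mathcal T$. Then (A2) holds with $K=2$, while $c^*=O(1/\log N)$.

## 4. Proof of Main Results

For $J\subset\mathbb Z\setminus\{i\}$, let $\rho_i^J$ be the conditional density of $\xi_i$ given $\xi_J=(\xi_l)_{l\in J}$, with respect to the marginal law. Assumption (A2) says that all these densities are bounded by $K$. Mutual information is denoted by $\mathcal I$.

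**Proof of Theorem 3.1.** We may assume $\theta\le2$, since lowering $\theta$ enlarges $\mathcal U_\ell$. Fix $\varepsilon<(1-c)/3$. Then $p=E\eta_0\ge1-3\varepsilon>c$. It suffices to bound the error along an arbitrary sequence $P_n\in\mathcal U_{\ell_n}$ with $\ell_n\to\infty$, by a quantity that does not depend on the sequence.

Lemmas 4.1–4.3 show that, apart from their cell counts, the unordered retained observations behave like independent ones. Lemmas 4.4 and 4.5 deal with the counts. In the first three lemmas, expectations and norms refer to $P_n$ and its marginal $\mu_n$, and constants depend only on $B,K,\theta,\varepsilon$. We write $\Pi_k$ for conditional expectation given the cell.

A run starting at an index $\le0$ reaches $s$ with probability $O(s^{-3})$. Hence $(\chi_i,U_i)$ has $\beta$-mixing coefficients $O(s^{-3})$, and $(\xi_i,\chi_i,U_i)$ has coefficients at most $Cs^{-\theta}$.

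For $u\in[0,1]$ let $\mathcal R_u=\{l:\chi_l=1,\ U_l\le u\}$. For $d\le\infty$ let $\rho_{i,d}$ be $\rho_i^J$ with $J=\{l\in\mathcal R_u:0<|l-i|\le d\}$. Given the deletion variables, $\rho_{i,d}$ is a bounded martingale in $d$. Put

$$e_u(d)=E\,\chi_0\|\rho_{0,\infty}-\rho_{0,d}\|^2 .$$

The first lemma shows that deletion makes prediction local. Averaging the chain rule over a random order is a device known from the pinning lemma [14].

**Lemma 4.1.** *With $\delta=(\theta-1)/10$, we have $\int_0^1e_u(3N)\,du\le CN^{-1-\delta}$ for all integers $N\ge1$.*

**Proof.** Let $g=\lfloor N^{1/5}\rfloor$. Each of the intervals $[1,N]$ and $[2N+1,3N]$ contains $g$ consecutive ineligible indices, except on an event of probability at most

$$2(1-\varepsilon g^{-4})^{N-g+1}\le2\exp(-\varepsilon N^{1/5}/2).$$

Condition on the variables $(L_i)$ outside this event, and fix two such gaps of length $g$. Let $J$ be the interval between the gaps and $O$ the set of all indices beyond them.

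For $N<i\le2N$ put $J_{i,u}=(\mathcal R_u\cap J)\setminus\{i\}$. The conditioning sets of $\rho_{i,3N}$ and $\rho_{i,\infty}$ are nested between $J_{i,u}$ and $J_{i,u}\cup O$. Martingale orthogonality and Lemma A.2(i) give, for fixed deletion variables,

$$E\|\rho_{i,\infty}-\rho_{i,3N}\|^2\le C\,\mathcal I(\xi_i;\xi_O\mid\xi_{J_{i,u}}).\tag{4.1}$$

Apply the chain rule to the eligible indices of $J$, in increasing order of $U_i$. The term of index $i$ is $\mathcal I(\xi_i;\xi_O\mid\xi_{J_{i,U_i}})$, and the terms add up to at most $\mathcal I(\xi_J;\xi_O)$. Each $U_i$ is uniform and independent of the others. Averaging over $(U_l)$ therefore yields

$$\sum_{N<i\le2N}\chi_i\int_0^1E_U\,\mathcal I(\xi_i;\xi_O\mid\xi_{J_{i,u}})\,du\le\mathcal I(\xi_J;\xi_O)\le Cg^{-(\theta-1)/2},$$

where the last step is Lemma A.2(ii). Combining this with (4.1) and stationarity,

$$N\int_0^1e_u(3N)\,du\le CN^{-\delta}+CN\exp(-\varepsilon N^{1/5}/2).\qquad\square$$

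Call $i$ a *hole* if it is eligible and $U_i>1-\varepsilon/2$, and let $\kappa_i$ be the indicator of this event. For an orthogonal projection $Q$ of $L^2(\mu_n)$ put

$$\Xi_u=\sum_{i=1}^n\kappa_i(\rho_{i,\infty}-1),\qquad v_n(Q)=\frac1n\int_{1-\varepsilon}^{1-\varepsilon/2}E\|Q\Xi_u\|^2\,du .$$

**Lemma 4.2.** *We have $v_n(\mathrm{Id})\le C$. Moreover $\limsup_nv_n(\mathrm{Id}-\Pi_k)\to0$ as $k\to\infty$, uniformly over the sequences $(P_n)$.*

**Proof.** Let $d_j=3\cdot2^j$, and put

$$Z_i^0=\kappa_i(\rho_{i,d_0}-1),\qquad Z_i^j=\kappa_i(\rho_{i,d_j}-\rho_{i,d_{j-1}})\quad(j\ge1).$$

Then $\Xi_u=\sum_j\sum_{i=1}^nZ_i^j$. The sequence $(Z_i^j)_i$ is stationary, centered and bounded in norm, and $Z_i^j$ is a function of $(\xi_l,\chi_l,U_l)_{|l-i|\le d_j}$. So $|E\langle QZ_0^j,QZ_t^j\rangle|\le Ct^{-\theta}$ for $t\ge4d_j$. It follows that, for every integer $s\ge4d_j$,

$$\frac1nE\Big\|\sum_{i=1}^nQZ_i^j\Big\|^2\le(2s+1)E\|QZ_0^j\|^2+Cs^{1-\theta}.\tag{4.2}$$

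For $j\ge1$ we have $E\|Z_0^j\|^2\le e_u(d_{j-1})$. Take $s=4d_j$. By Lemma 4.1, the integral over $u$ of the left side of (4.2) is at most $C2^{-\delta j}$. The square roots of these bounds are summable. Minkowski's inequality gives the first claim, and reduces the second to the case of one fixed $j$.

Let $\omega_n(k,d)=E\|(\mathrm{Id}-\Pi_k)\rho_0^{[-d,d]\setminus\{0\}}\|_1$. This is twice the total variation change in the law of $(\xi_{-d},\dots,\xi_d)$ when $\xi_0$ is redrawn from the marginal law within its cell. Since $\ell_n\to\infty$, it converges to the corresponding quantity $\omega(k,d)$ for $P$. Martingale convergence gives $\omega(k,d)\to0$ as $k\to\infty$. By boundedness and Jensen's inequality,

$$E\|(\mathrm{Id}-\Pi_k)Z_0^j\|^2\le C\omega_n(k,d_j).$$

In (4.2), let $n$, then $k$, and then $s$ tend to infinity. $\square$

Replace each non-retained observation by a symbol $\partial$, regarded as a cell of its own. Permute the $n$ entries uniformly at random, and call the result $Y=(Y_1,\dots,Y_n)$. Let $Y^\circ$ be obtained from $Y$ by redrawing each retained entry independently from $\mu_n$ conditioned on its cell.

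**Lemma 4.3.** *There are numbers $b_k\to0$, not depending on $(P_n)$, such that $\limsup_nd_{TV}(\mathcal L(Y),\mathcal L(Y^\circ))\le b_k$.*

**Proof.** Let $\iota$ be the original index of the last entry. Let $P^*$ denote probability conditional on $\iota$ being retained, and let $r$ be the $P^*$-conditional density of $\xi_\iota$ given $Y_{<n}=(Y_1,\dots,Y_{n-1})$.

Expand the relative entropy of $Y$ with respect to $Y^\circ$ by the chain rule, given the cells of all entries. By convexity, each of the $n$ terms increases if we condition on all the other entries. Exchangeability then gives

$$\mathrm{KL}\big(\mathcal L(Y)\,\|\,\mathcal L(Y^\circ)\big)\le np\,E^*\!\int r\log\frac r{\Pi_kr}\,d\mu_n .\tag{4.3}$$

Given that $\iota$ is eligible, $U_\iota$ is independent of $(\xi_\iota,Y_{<n})$. This pair therefore has the same law under $P^*$ as it has *conditionally on $\iota$ being a hole*. The advantage of the second description is that $Y_{<n}$ does not reveal which hole was chosen.

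Fix $u\in[1-\varepsilon,1-\varepsilon/2]$, and let $\mathcal G$ be generated by the deletion variables and $\xi_{\mathcal R_u}$. It determines all retained values. Let $N_0=\sum_{i=1}^n\kappa_i$ and $q=E\kappa_0>0$. Given $\mathcal G$ and the event that $\iota$ is a hole, $\iota$ is uniform among the $N_0$ holes and independent of $Y_{<n}$. So $\xi_\iota$ has conditional density $1+\Xi_u/N_0$, even when $Y_{<n}$ is also given. By Jensen's inequality,

$$E^*\|Q(r-1)\|^2\le\frac1qE\Big[\frac{N_0}n\,\frac{\|Q\Xi_u\|^2}{N_0^2};\,N_0>0\Big]\le\frac{2E\|Q\Xi_u\|^2}{q^2n^2}+C\Pr\Big(N_0<\frac{qn}2\Big).$$

The last probability is $O(n^{-2})$ by Lemma A.3(ii). Averaging over $u$, we obtain

$$nE^*\|Q(r-1)\|^2\le C\{v_n(Q)+n^{-1}\}.\tag{4.4}$$

The cells on which $\Pi_kr\ge1/2$ contribute at most $2\|r-\Pi_kr\|^2$ to the integral in (4.3). On any other cell the contribution is the integral of $\Phi(r)-\Phi(\Pi_kr)$, where $\Phi(y)=y\log y$. As $\Phi$ is $\frac12$-Hölder on $[0,2K]$ and $|\Pi_kr-1|>1/2$ there, this integrand is at most $C|r-\Pi_kr|^{1/2}|\Pi_kr-1|^{3/2}$. Hölder's inequality gives

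$$\int r\log\frac r{\Pi_kr}\,d\mu_n\le C\|(\mathrm{Id}-\Pi_k)(r-1)\|^{1/2}\,\|r-1\|^{3/2}.$$

By Hölder's inequality for $E^*$, (4.4) and Lemma 4.2, the right side of (4.3) is at most $C\{v_n(\mathrm{Id}-\Pi_k)+n^{-1}\}^{1/4}$. Lemma 4.2 and Pinsker's inequality finish the proof. $\square$

From now on, spaces and operators refer to $P$. Let $H_k\subset H$ consist of the functions that are constant on cells, and let $\mathcal T_k\subset H_k$ consist of those that are additive off the diagonal cells. Put

$$\Gamma_\varepsilon=\sum_j\Pr(\eta_j=1\mid\eta_0=1)R_j=\varepsilon\,\mathrm{Id}+(1-\varepsilon)\sum_j\Pr(\chi_j=1\mid\chi_0=1)R_j .$$

The last sum is a long-run covariance, so $\Gamma_\varepsilon\ge\varepsilon\,\mathrm{Id}$. By Lemma A.1, $\Gamma_\varepsilon-\mathrm{Id}$ is compact and $\|\Gamma_\varepsilon-\Gamma\|\to0$ as $\varepsilon\to0$. Let $\Lambda_k$ be the non-negative operator that vanishes on $\mathcal T_k^\perp$ and satisfies

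$$\langle h,\Lambda_kh\rangle=\inf_{g\in H_k\ominus\mathcal T_k}\langle h+g,\Gamma_\varepsilon(h+g)\rangle,\qquad h\in\mathcal T_k .\tag{4.5}$$

**Lemma 4.4.** *Let $\Sigma_k=1\vee((c/p)\Lambda_k+\varepsilon\,\mathrm{Id})$ on $H_k$. Then*

$$\limsup_nd_{TV}\big(\mathcal L_{P_n}(\zeta),\mu_n^{\otimes m}\big)\le b_k+d_{TV}\big(N(0,\mathrm{Id}),N(0,\Sigma_k)\big).$$

**Proof.** Since $\mu_n\ll\mu$ and $\mu_n\to\mu$ in total variation, the occupied cells are, with probability tending to one, exactly those of positive $\mu$-measure. Let $\pi_n$ and $\pi$ be their probabilities under $\mu_n$ and $\mu$. Let $\Gamma'$ be the compression of $\Gamma_\varepsilon$ to $H_k$.

The covariances of cell indicators under $P_n$ converge at each lag and are uniformly summable by (A1). So Lemma A.3(i) gives

$$\sqrt{n'}\,(\hat\pi/\pi_n-1)\Rightarrow N(0,\Gamma').$$

A sample covariance at lag $j$ has variance $O((1+|j|)/n)$, so $\hat\Gamma\to\Gamma'$ in probability. Hence $\hat A\to A$, the $\Gamma'^{-1}$-orthogonal projection of $H_k$ onto $\mathcal T_k$, extended by $A1=1$. For $h\in\mathcal T_k$ we have $A^*h-h\perp\mathcal T_k$ and $\Gamma'A^*h=A\Gamma'h\in\mathcal T_k$. Thus $g=A^*h-h$ attains the infimum in (4.5), and $\hat\Lambda\to A\Gamma'A^*=\Lambda_k$.

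Let $\pi^\circ$ be the probability vector proportional to $\exp(A\log\hat\pi)$. Both $\hat A$ and $A$ fix $\log\pi_n$, because $\log\pi_n\in V$. The delta method gives

$$\sqrt m\,(\tilde\pi-\pi^\circ)\to0\ \text{ in probability},\qquad\sqrt m\,(\pi^\circ/\pi_n-1)\Rightarrow N(0,(c/p)\Lambda_k).$$

Consider the oracle rule that replaces (2.3) by $m\pi^\circ+\sqrt m\,\pi W^\circ$, where $W^\circ$ is an independent centered Gaussian vector with covariance $\varepsilon\vee(\mathrm{Id}-(c/p)\Lambda_k)$. Given the data and the deletion variables, both vectors are Gaussian on the hyperplane of coordinate sum $m$. On the scale $\sqrt m$, the difference of their means tends to zero, and their covariances have the same nondegenerate limit. So the outputs of the two rules differ by $o(1)$ in total variation.

Since $c<p$, the quotas are feasible with probability tending to one. On that event the oracle rule uses the data only through $Y$. By Lemma 4.3 we may apply it to $Y^\circ$ instead, at a cost of at most $b_k+o(1)$. Given its quotas, the output is then distributed as an i.i.d. sample from $\mu_n$ conditioned on those cell counts.

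It remains to compare the quotas with the multinomial law. Convolution with a fixed nondegenerate Gaussian law turns weak convergence into convergence in total variation. Moreover

$$(c/p)\Lambda_k+\varepsilon\vee(\mathrm{Id}-(c/p)\Lambda_k)=\Sigma_k .$$

Hence the oracle quotas are within $o(1)$, in total variation, of the rounding of $m\pi_n+\sqrt m\,\pi Z$ with $Z\sim N(0,\Sigma_k)$. By the multinomial local limit theorem, the cell counts of an i.i.d. sample are within $o(1)$ of the same rounding with $Z\sim N(0,\mathrm{Id})$. $\square$

**Lemma 4.5.** *Let $\tau>0$. If $\varepsilon$ is small enough and then $k$ is large enough, the $j$th largest eigenvalue of $\Lambda_k$ is at most $\lambda_j+\tau$ for every $j$.*

**Proof.** We first show that the projections $\Theta_k$ onto $\mathcal T_k$ converge strongly to $\Theta$. Approximation by step functions gives $\Theta_kh\to h$ for $h\in\mathcal T$. For $g\perp\mathcal T$ we have $\|\Theta_kg\|^2=\langle\Theta_kg,g\rangle$. So it suffices to show that every weak limit point $h$ of a bounded sequence $h_k\in\mathcal T_k$ belongs to $\mathcal T$.

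Take a dyadic $s$ with $G(s)>0$ and $F(s)<1$. On the rectangle $\{t<s\le x\}$ the measure $\mu$ is a product, so the additive functions form a closed subspace of $L^2$ there. For large $k$ the rectangle is a union of off-diagonal cells. Hence $h=a_s(x)-b_s(t)$ on it, with $a_s,b_s$ unique up to a common constant.

Any finite number of these rectangles intersect in a rectangle of positive measure. Matching each constant to that of one fixed rectangle therefore makes all the representations consistent. The rectangles cover $\mathcal X$ up to a null set, so $h=a(x)-b(t)$ a.e. for measurable $a,b$. Clipping both $a$ and $b$ to $[-N,N]$ does not increase $|a-b|$. By dominated convergence, $h\in\mathcal T$.

Now put $S_k=(\Pi_k-\Theta_k)S\Theta_k$ and $\Psi_k=\Theta_k+S_k$. Choosing $g=S_kh$ in (4.5) gives

$$\Lambda_k\le\Psi_k^*\Gamma_\varepsilon\Psi_k=\Theta_k+\big\{S_k^*S_k+\Psi_k^*(\Gamma_\varepsilon-\mathrm{Id})\Psi_k\big\}.$$

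The operators $S$ and $\Gamma_\varepsilon-\mathrm{Id}$ are compact, and $\Pi_k\to\mathrm{Id}$ and $\Theta_k\to\Theta$ strongly. So the term in braces converges in norm to $\Psi^*\Gamma_\varepsilon\Psi-\Theta$ as $k\to\infty$. This in turn converges in norm to $\Lambda-\Theta$ as $\varepsilon\to0$. Eventually, therefore, $\Lambda_k\le(1+\tau)\mathrm{Id}+(\Lambda-\Theta)$. The min-max principle completes the proof. $\square$

For variances $\sigma_j^2\ge1$, the distance between $\bigotimes_jN(0,1)$ and $\bigotimes_jN(0,\sigma_j^2)$ is attained on the set

$$\Big\{z:\sum_j(1-\sigma_j^{-2})z_j^2\le\sum_j\log\sigma_j^2\Big\}.\tag{4.6}$$

Increasing the variances lowers the probability of this fixed set, so the distance is nondecreasing in each $\sigma_j^2$. By Lemma 4.5, the last term in Lemma 4.4 is thus at most the distance for

$$\sigma_j^2=1\vee\{(c/p)(\lambda_j+\tau)+\varepsilon\}.$$

Since $c<1$ and $\lambda_j\to1$, only boundedly many of these numbers exceed $1$ when $\varepsilon$ and $\tau$ are small. The distance therefore tends to $D(c)$ as $\varepsilon,\tau\to0$. Theorem 3.1 is proved. $\square$

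**Proof of Theorem 3.2.** Let $e_1,\dots,e_d\in\mathcal T$ be orthonormal eigenvectors of $\Lambda$ with eigenvalues $l_j>1/c$. We shall prove that

$$\liminf_n\delta_{n,\ell}\ge d_{TV}\Big(\bigotimes_{j\le d}N(0,1),\ \bigotimes_{j\le d}N(0,cl_j)\Big).\tag{4.7}$$

For $c<1$, taking all such eigenvectors gives $D(c)$. For $c>1$, infinitely many eigenvalues exceed $c^{-1/2}$, because $\mathcal T$ has infinite dimension and $\Lambda-\Theta$ is compact. Using these, the right side tends to $1$ as $d\to\infty$.

For Gaussian shift experiments, bounds of this kind are classical [18]. For Markov chains, long-run variances are known to be efficiency bounds [7]. What we need is a Gaussian shift inside $\mathcal U_\ell$ for a general process, with marginals exactly of the form (1.1).

**Lemma 4.6.** *Let $0<\tau<1/(4\ell^2)$. There are bounded orthonormal $h_1,\dots,h_d\in H$ and laws $P_{n,z}$, $z\in\mathbb R^d$, with the following properties.*

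(i) *For each $z$ and all large $n$, $P_{n,z}\in\mathcal U_\ell$. Its marginal $\mu_{n,z}$ is proportional to $\exp(z\cdot h/\sqrt n)\,\mu$, where $h=(h_1,\dots,h_d)$.*

(ii) *The sample $(\xi_1,\dots,\xi_n)$ is part of a locally asymptotically normal experiment in $z$ whose information matrix $\Omega$ is invertible and satisfies $\Omega^{-1}\ge(1-\tau)^3\mathrm{diag}(l_j)$.*

**Proof.** Modify $P$ by replacing each observation, independently with probability $\tau$, by a fresh draw from $\mu$. This preserves (A1), (A2) and the marginal. Next cut each link $(i,i+1)$ independently with probability $\tau'\le\tau$. Fill the resulting blocks with independent stretches of the modified process.

Call a block *short* if its length is at most $N$. Let $w_j$ be the probability that $0$ and $j$ lie in the same short block, and put

$$\tilde\Gamma=w_0\,\mathrm{Id}+(1-\tau)^2\sum_{j\ne0}w_jR_j .$$

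Choose $\tau'$ small and then $N$ large. By Lemma A.1, $\tilde\Gamma$ is then within $\tau/2$ in norm of $\mathrm{Id}+(1-\tau)^2(\Gamma-\mathrm{Id})$. Hence $\tilde\Gamma\ge(1-\tau)^2\Gamma+(\tau/2)\mathrm{Id}$.

For $e=\sum_jz_je_j$, definition (2.1) gives

$$\langle e,\tilde\Gamma^{-1}e\rangle=\sup_{g\in H}\{2\langle e,g\rangle-\langle g,\tilde\Gamma g\rangle\}\le\sup_{g\in\mathcal T}\{2\langle e,g\rangle-(1-\tau)^2\langle g,\Lambda g\rangle\}=\frac1{(1-\tau)^2}\sum_j\frac{z_j^2}{l_j}.$$

Approximate the $e_j$ by orthonormal centered functions $h_j=a_j(x)+b_j(t)$ with $a_j,b_j$ bounded. If the approximation is close enough, the positive definite matrix $\Omega=(\langle h_i,\tilde\Gamma^{-1}h_j\rangle)$ satisfies the inequality in (ii). The law $\mu_{n,z}$ has the form (1.1), since its density with respect to $\mu$ factorizes.

Put

$$\varphi_{n,z}=\tilde\Gamma^{-1}\big\{\sqrt n\,(d\mu_{n,z}/d\mu-1)\big\}.$$

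By (A2), $\tilde\Gamma-w_0\mathrm{Id}$ is a finite sum of integral operators with bounded kernels. So $\tilde\Gamma^{-1}$ is also bounded for the supremum norm, and $\varphi_{n,z}\to\tilde\Gamma^{-1}(z\cdot h)$ uniformly. Define $P_{n,z}$ by multiplying the law of each short block by

$$1+n^{-1/2}\sum_{i\in\text{block}}\varphi_{n,z}(\xi_i).\tag{4.8}$$

This factor has mean one and is positive for large $n$. The resulting process is stationary. Its marginal density with respect to $\mu$ is $1+n^{-1/2}\tilde\Gamma\varphi_{n,z}$, so its marginal is exactly $\mu_{n,z}$.

We check the other conditions in (i). Given the cuts, the factor (4.8) changes conditional densities by a factor $1+O(n^{-1/2})$. This gives (A2) with constant $2K$. The law of $(\xi_1,\dots,\xi_\ell)$ is within $2\ell\tau+o(1)<1/\ell$ of that under $P$.

For (A1), first let $s>2N$. Given the cuts, the past $(\xi_i)_{i\le0}$ and the future $(\xi_i)_{i\ge s}$ are independent unless $0$ and $s$ share a block. Such a block is not short, so their conditional joint law is always within $\beta(s)$ of the product. The two conditional marginal laws depend on disjoint sets of links, which are independent. Averaging over the cuts shows that the mixing coefficient is at most $\beta(s)$.

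For $s\le2N$, remove the factor (4.8) from the blocks that meet $[0,s]$. This changes the law by $O(n^{-1/2})$, and the same argument then applies. The coefficient is thus at most $\beta(s)+O(n^{-1/2})\le2Bs^{-\theta}$ for large $n$. This proves (i).

For (ii), reveal the cuts and all blocks that meet $[1,n]$. The likelihood ratio with respect to $z=0$ is the product of the factors (4.8). Given the cuts, the block sums are independent, centered and uniformly bounded. By the ergodic theorem, the sum of their conditional variances divided by $n$ converges to

$$\big\langle\tilde\Gamma^{-1}(z\cdot h),\ \tilde\Gamma\,\tilde\Gamma^{-1}(z\cdot h)\big\rangle=z^\top\Omega z .$$

Taylor's formula and the Lindeberg theorem give local asymptotic normality. $\square$

Let $\zeta$ now be the output of an arbitrary sequence of kernels, and put $\hat z=(\sqrt n/m)\sum_{i=1}^mh(\zeta_i)$. If $\zeta$ had law $\mu_{n,z}^{\otimes m}$, then $\hat z-z$ would converge in law to $N(0,c^{-1}\mathrm{Id})$.

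Let $\mathcal E$ be the set (4.6) with $\sigma_j^2=cl_j$, scaled by $c^{-1/2}$. It is a centered ellipsoid. Apply Lemma A.4 to the estimator $\hat z$ in the experiment of Lemma 4.6. It follows that

$$\liminf_n\delta_{n,\ell}\ge N(0,c^{-1}\mathrm{Id})(\mathcal E)-N(0,\Omega^{-1})(\mathcal E).$$

By Anderson's inequality, the last term is at most $N(0,(1-\tau)^3\mathrm{diag}(l_j))(\mathcal E)$. Letting $\tau\to0$ gives (4.7). $\square$

**Proof of Theorem 3.3.** For $c<1$, the form (1.1) was used in three places: to have $\log\pi_n\in V$, to prove $\Theta_k\to\Theta$, and to keep $\mu_{n,z}$ in the model. Now $\mathcal T=H$ and $\Theta_k=\Pi_k$. The first and third requirements are automatic, and the second is martingale convergence. In Lemma 4.6 the $h_j$ may be any bounded orthonormal approximations of the $e_j$ in $H$. The rest is unchanged. $\square$

**Proof of Corollary 3.2.** Take $P_n=P$. The proof of Lemma 4.4 provides one Markov kernel for each $n$, namely rounding followed by independent draws within cells and a random ordering. It maps $N(0,\mathrm{Id})$ to within $o(1)$ of $\mu^{\otimes m}$, and $N(0,\Sigma_k)$ to within $b_k+o(1)$ of the law of $\zeta$. For fixed $k$ these two Gaussian laws are equivalent. Hence $\mu^{\otimes m}(B_n)\to0$ implies $\limsup_nP(\zeta\in B_n)\le b_k$. $\square$

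**Proof of Corollary 3.3.** Let the transition density satisfy $K_0^{-1}\le q\le K_0$. The recorded pairs form the chain induced on $\mathcal X$, whose invariant law is $\mu$. Its transition density with respect to $\mu$, from $(x,t)$ to $(x',t')$, is

$$\gamma\,E_x\sum_{0\le j<\sigma}q(X_j',x'),$$

where $\sigma$ is the time of the next recorded pair. Its values at any two target points differ by a factor of at most $K_0^2$, so it lies in $[K_0^{-2},K_0^2]$. This gives (A1) by Doeblin's condition, and (A2) with $K=K_0^6$.

Let $\varphi\in H$ be bounded, extend it by zero outside $\mathcal X$, and put $\psi(x)=\int_0^x\varphi(x,t)\,dG(t)$. The sum of $\varphi$ over $n$ recorded pairs is its sum over $(1+o(1))n/\gamma$ original pairs. The functional central limit theorem for uniformly ergodic chains gives

$$\langle\varphi,\Gamma\varphi\rangle=\|\varphi\|^2+\frac2\gamma\sum_{j\ge1}\mathrm{Cov}(\psi(X_0'),\psi(X_j')).$$

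This extends to all of $H$ by continuity. The second term depends on $\varphi$ only through its conditional expectation $\psi/G$ given the lifetime, which belongs to $\mathcal T$. Hence $\Gamma-\mathrm{Id}$ vanishes on $\mathcal T^\perp$, and $\Lambda=\Gamma$ on $\mathcal T$. Since $\|\psi/G\|^2=\gamma^{-1}\int\psi^2G^{-1}dF$, the stated supremum is that of the Rayleigh quotient of $\Gamma-\mathrm{Id}$ over functions of the lifetime. It is non-negative by compactness, so it equals $\lambda_1-1$. $\square$

## Appendix

The first two lemmas are consequences of (A1) and (A2), with constants depending only on $B,K,\theta$. The last two are quoted from the literature.

**Lemma A.1.** *The Hilbert–Schmidt norms satisfy $\sum_{j\ge1}\|R_j\|_{HS}\le C$.*

**Proof.** We use martingale projections as in Hannan [10]. Let $\mathcal F_i=\sigma(\xi_l,l\le i)$, and define $\Delta_j:H\to L^2(P)$ for $j\ge0$ by

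$$\Delta_j\varphi=E[\varphi(\xi_j)\mid\mathcal F_0]-E[\varphi(\xi_j)\mid\mathcal F_{-1}].$$

The tail $\sigma$-field is trivial by (A1). Stationarity, orthogonality and Parseval's identity give, for $s\ge1$,

$$\sum_{j\ge s}\|\Delta_j\|_{HS}^2=E\|\rho_s^{(-\infty,0]}-1\|^2\le K\,E\|\rho_s^{(-\infty,0]}-1\|_1\le2K\beta(s).$$

By the Cauchy–Schwarz inequality on dyadic blocks,

$$\sum_{j\ge1}\|\Delta_j\|_{HS}\le C\sum_{i\ge0}2^{i(1-\theta)/2}\le C.$$

Also $\|\Delta_0\|\le1$. Expanding $\varphi(\xi_0)$ and $\psi(\xi_j)$ into martingale differences shows that $R_j=\sum_{l\ge0}\Delta_l^*\Delta_{l+j}$. Therefore

$$\sum_{j\ge1}\|R_j\|_{HS}\le\sum_{l\ge0}\|\Delta_l\|\,\sum_{j\ge1}\|\Delta_j\|_{HS}\le C.\qquad\square$$

**Lemma A.2.** (i) *If $i\notin J\cup O$, then $E\|\rho_i^{J\cup O}-\rho_i^J\|^2\le2K\,\mathcal I(\xi_i;\xi_O\mid\xi_J)$.*

(ii) *If $J$ is a finite interval and $O$ is the set of indices at distance more than $g\ge1$ from $J$, then $\mathcal I(\xi_J;\xi_O)\le Cg^{-(\theta-1)/2}$.*

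**Proof.** With $\Phi(y)=y\log y$ we have

$$\mathcal I(\xi_i;\xi_O\mid\xi_J)=E\int\{\Phi(\rho_i^{J\cup O})-\Phi(\rho_i^J)\}\,d\mu .\tag{A.1}$$

The function $\Phi(y)-y^2/(2K)$ is convex on $[0,K]$, and $\rho_i^J=E[\rho_i^{J\cup O}\mid\xi_J]$. Jensen's inequality gives (i).

For (ii), order $J$ by decreasing distance from $O$ and apply the chain rule. Consider the term $\mathcal I(\xi_i;\xi_O\mid\xi_{J'})$, where $J'$ is the set of predecessors of $i$, and let $s$ be the distance from $i$ to $O$. The set $J'\cup\{i\}$ is at distance at least $s$ from both half-lines of $O$. Separating the three groups and then rejoining the outer two shows that the law of $(\xi_i,\xi_{J'},\xi_O)$ is within $3\beta(s)$ of $\mathcal L(\xi_i,\xi_{J'})\otimes\mathcal L(\xi_O)$.

This product law is unchanged when $\xi_i$ is redrawn from $\rho_i^{J'}$. So redrawing changes the true law by at most $6\beta(s)$, that is,

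$$E\|\rho_i^{J'\cup O}-\rho_i^{J'}\|_1\le12\beta(s).$$

The function $\Phi$ is Hölder continuous on $[0,K]$ with exponent $(1+\theta)/(2\theta)<1$. By (A.1) and Jensen's inequality, the term is at most $Cs^{-(1+\theta)/2}$. Each $s>g$ occurs at most twice, and summing proves (ii). $\square$

**Lemma A.3.** *For each $n$, let $(Z_{n,i})_i$ be stationary and centered with $|Z_{n,i}|\le C$, and let its strong mixing coefficients be at most $Cs^{-\theta}$. Put $S_n=\sum_{i=1}^nZ_{n,i}$.*

(i) (Special case of the triangular array theorem in Ref. 16.) *If $\theta>1$ and $\mathrm{Var}(S_n)/n\to\sigma^2>0$, then $S_n/\sqrt n\Rightarrow N(0,\sigma^2)$.*

(ii) (Ref. 21.) *If $\theta>2$ and the sequence does not depend on $n$, then $ES_n^4=O(n^2)$.*

**Lemma A.4** (Hájek–Le Cam; Ref. 19, Theorem 3.11.5). *Let $(P_{n,z})_{z\in\mathbb R^d}$ be locally asymptotically normal with invertible information matrix $\Omega$, and let $\mathcal E$ be closed, convex and symmetric. For any possibly randomized estimators $\hat z_n$,*

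$$\inf_{\mathcal Z\subset\mathbb R^d\ \mathrm{finite}}\ \limsup_n\ \min_{z\in\mathcal Z}P_{n,z}(\hat z_n-z\in\mathcal E)\le N(0,\Omega^{-1})(\mathcal E).$$
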